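# Hiding a Gradient Near a Decoy: Sharp Limits on Forging Bounds for ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider who is asked to unlearn a data point may instead *forge* it, by reporting other data with the same gradient. Recent work bounds the volume of the set of $\epsilon$-forgeries by a power of $\epsilon$. In favorable cases, the exponent grows with the number of replaced samples until it is of the order of the number of parameters. We show that no such bound is possible for ReLU and leaky ReLU networks, even when every replacement must lie within distance $\xi$ of a decoy unrelated to the target. For Gaussian networks with input dimension $d$ and $M$ hidden layers of width $n$, exact forging takes $\Theta\big((n/(d\xi^2))^M\big)$ points. Once that many samples are replaced, the forging set has volume $\epsilon^{\Theta(d(n/(d\xi^2))^M)}$ as $\epsilon\to0$. This holds with high probability for every fixed ratio $n/d\ge1$, every sufficiently small fixed $\xi$ and all large $d$, with constants depending only on $M$. Thus a dimension-free number of points reproduces a gradient with at least $d^2$ coordinates. The results extend to arbitrary bounded weights perturbed by Gaussian noise, provided no single neuron separates the target from the decoy by a large margin.

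## 1 Introduction

Machine unlearning asks a model provider to remove the influence of designated training data. An auditor may try to confirm the removal by replaying a training record in which those data no longer appear. This check fails if the provider can find other samples that produce the same updates, a practice known as forging [12].

Dixit, Hui and Saab [6] proposed to quantify this threat by the Lebesgue measure of the set of successful replacements. Their bounds are powers of the tolerance $\epsilon$, with an exponent given by the number of data directions in which the gradient varies. A large network has many gradient coordinates to match. One might therefore expect the exponent to be very large, especially after discarding replacements that resemble the deleted point.

We show that this expectation fails for the piecewise linear networks studied in [6]. The gradient of a target can be assembled exactly from a few small perturbations of an unrelated input. We determine, up to constant factors, how many perturbations are needed and what the resulting exponent is.

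### 1.1 Problem Setup

Let $n\ge d$ and $\rho(t)=\max\{t,at\}$ with $0\le a<1$. Consider
$$N(z)=v^T\rho(W_M\cdots\rho(W_1z)\cdots),\qquad f(w;(z,t))=\tfrac12(N(z)-t)^2,$$
where $W_1\in\mathbb R^{n\times d}$, $W_2,\dots,W_M\in\mathbb R^{n\times n}$ and $v\in\mathbb R^n$. Gradients are taken in all $P=nd+(M-1)n^2+n$ parameters $w$, using backpropagation with $\rho'(0)=a$.

The target $(x^*,y^*)$ has $\|x^*\|=1$, residual $s^*=N(x^*)-y^*\ne0$ and gradient $g^*=s^*\nabla N(x^*)$. As in [6, Section 5], it occurs $m$ times in a batch of size $B$, and the forger replaces these occurrences. For a bounded open set $\Omega$ of permitted inputs, the forging set is
$$S_\epsilon(\Omega)=\Big\{(z_j,t_j)_{j=1}^m\in(\Omega\times[-R,R])^m:\ \Big\|\frac1B\sum_{j=1}^m\big(\nabla f(w;(z_j,t_j))-g^*\big)\Big\|\le\epsilon\Big\}.$$

We study two quantities.

- The *forging number* $K(\Omega)$ is the least number of vectors $\nabla N(z)$, $z\in\Omega$, whose span contains $g^*$. Equivalently, it is the least $m$ for which exact forging is possible for some $R$.
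- The *forging exponent* $q(\Omega)$ satisfies $\mu(S_\epsilon(\Omega))\asymp\epsilon^{q(\Omega)}$ as $\epsilon\to0$, for large $m$ and $R$. Theorem 1 shows that it is well defined.

Our main choice is $\Omega=\mathcal B_\xi(z_0)$, where the unit vector $z_0$ is a *decoy*, such as a retained sample. Throughout,
$$\nu:=\frac{n}{d\xi^2}.$$

### 1.2 Related Work and Contributions

**Related Work.** Thudi et al. [12] introduced forging, and Baluta et al. [2] gave conditions for unforgeability in fixed-point arithmetic. Dixit et al. [6] proved a volume bound of order $\epsilon^{k/2}$ when at least $k$ singular values of the mixed second derivative are uniformly bounded below. In their favorable batch regimes, $k$ is of order $\min\{md,P\}$. Hui, Dixit and Saab [7] improved the bound to $\epsilon^k$ and extended it to several steps. Both papers give upper bounds on the volume, and neither determines the batch exponent of a ReLU network.

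Suliman et al. [11] expressed exact forging for fully connected networks as a linear system that may have infinitely many real solutions. The closest construction to ours is due to Refael et al. [9]. In a study of reconstruction from two-layer networks, they split a sample into two points with the same activation pattern as that sample. We use the same linearity on activation regions. Our points, however, disagree with the target's pattern on a constant fraction of the neurons in every layer.

Several tools come from elsewhere. Section 3 adapts Baum's construction for memorizing labels with threshold units [3]. The expansion of a network over its paths is standard; see [10]. Lemma 1 uses the passage from restricted isometry to a Kashin-type inequality [8] and is in the spirit of the neighborliness of random polytopes [5]. Counting sign changes under small perturbations is a familiar step in the analysis of wide networks [1].

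**Our Contributions.** We give a formula for the forging exponent that is valid for all weights (Theorem 1). Under deterministic assumptions on the checkpoint, we construct exact forgeries near a decoy (Theorem 2) and prove a matching lower bound at every depth (Theorem 3). For Gaussian weights, in the range specified in Theorem 4, these give
$$K(\mathcal B_\xi(z_0))\asymp\nu^M,\qquad q(\mathcal B_\xi(z_0))\asymp d\,\nu^M.$$
For fixed $M$, $n/d$ and $\xi$, the best possible exponent is therefore of order $d$, however many copies are replaced, while $P$ is of order $d^2$.

**Paper Organization.** Section 2 presents the two identities behind the construction, and Section 3 applies them to one hidden layer. Section 4 treats arbitrary depth. Section 5 covers random and perturbed weights, and Section 6 concludes. The appendices contain the longer proofs.

### 1.3 Notation

We write $\mu$ for Lebesgue measure, $\mathcal B_r(z)$ for an open ball, $\#I$ for cardinality and $\odot$ for the entrywise product. Norms are Euclidean or operator norms unless marked. Absolute values and inequalities between vectors are entrywise, and $u_I$ is the restriction of $u$ to $I$.

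The vector $p(z)\in\mathbb R^{Mn}$ lists all preactivations at $z$, and $p^{(\ell)}(z)$ is its block in layer $\ell$. We abbreviate $p=p(z_0)$. The *pattern* $\sigma(z)\in\{\pm1\}^{Mn}$ equals $+1$ exactly where $p(z)>0$. We put $\sigma^*=\sigma(x^*)$, and $\sigma^I$ denotes $\sigma(z_0)$ with the signs in $I$ reversed. The orthogonal projection onto $z_0^\perp$ is $\Pi$.

## 2 Motivation

For a pattern $\sigma$, let $D_\ell$ be the diagonal matrix of *gates* in layer $\ell$. Its entry $\delta_{\ell i}(\sigma)$ is $1$ or $a$ according as the corresponding sign is $+1$ or $-1$. Let $A(\sigma)\in\mathbb R^{Mn\times d}$ stack the matrices $W_\ell D_{\ell-1}\cdots D_1W_1$ for $1\le\ell\le M$.

By induction on the layers, $\sigma(z)=\sigma$ if and only if $A(\sigma)z$ is positive exactly where $\sigma$ is. In that case $p(z)=A(\sigma)z$. Hence the region $\mathcal R_\sigma=\{z:\sigma(z)=\sigma\}$ is convex. Holding the gates fixed, define
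$$J_\sigma u=\nabla_w\big[v^TD_MW_M\cdots D_1W_1u\big],\qquad\text{so that}\qquad\nabla N(z)=J_{\sigma(z)}z.$$

**Two points in one region can carry any input.** If $z\pm hx^*\in\mathcal R_\sigma$, then
$$J_\sigma x^*=\frac{\nabla N(z+hx^*)-\nabla N(z-hx^*)}{2h}.\tag{2.1}$$
The left side is the network gradient that the target would have with the gates of $\sigma$. The region may be far from the target.

**The correct gates can be assembled in pieces.** The map $J_\sigma$ is linear in each $D_\ell$ separately. A forger can therefore obtain $J_{\sigma^*}$ as a linear combination of maps $J_\sigma$ without ever visiting the target's region.

## 3 Case Study: One-Layer Networks

For the ReLU network of [6, Section 3.2], these observations already give short forgeries for almost all weights.

**Proposition 1.** *Let $M=1$, $a=0$ and $d\ge3$. Suppose that any $d$ vectors among $x^*$ and the rows $w_1,\dots,w_n$ of $W_1$ are linearly independent. For every $\xi>0$, the gradient $g^*$ is a linear combination of at most $4\lceil n/(d-2)\rceil$ vectors $\nabla N(z_j)$ with $\|z_j\|=1$ and $|\langle z_j,x^*\rangle|<\xi$.*

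*Proof.* Divide the neurons active at $x^*$ into at most $\lceil n/(d-2)\rceil$ blocks $I$ of size at most $d-2$. For each block, the independence assumption gives a unit vector $z$ orthogonal to $x^*$ and to the rows in $I$, but to no other row.

Choose $u$ with $w_i^Tu=1$ for $i\in I$. For small $r>0$, the points $z\pm ru$ are interior to two regions whose gate matrices differ by $\operatorname{diag}(\mathbf 1_I)$. Summing these differences over the blocks gives the gate matrix of $x^*$. Apply (2.1) in each region with $h$ small, and normalize the points using the positive homogeneity of $\nabla N$. ∎

For $d=784$ and $n=10^4$, at most 52 points nearly orthogonal to the target match all $7.85\times10^6$ coordinates of its gradient.

## 4 Forging for deep networks

### 4.1 The volume exponent

Let $\Sigma(\Omega)$ be the set of patterns for which $\mathcal R_\sigma\cap\Omega$ has nonempty interior. For a family $F$ of patterns, put $E_F=\sum_{\sigma\in F}\operatorname{range}(J_\sigma)$. Call $F\subset\Sigma(\Omega)$ *admissible* if $g^*\in E_F$, and define
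$$q(\Omega)=\min\{\dim E_F:\ F\text{ admissible}\},$$
with $q(\Omega)=\infty$ if no family is admissible.

**Theorem 1.** *Let the weights be arbitrary and $g^*\ne0$. As $\epsilon\to0$, the following hold with constants independent of $\epsilon$.*

*(i) For all $m$ and $R$, $\mu(S_\epsilon(\Omega))\lesssim\epsilon^{q(\Omega)}$. If $q(\Omega)=\infty$, the measure is eventually zero.*

*(ii) Suppose $S_0(\Omega)$ contains a tuple with nonzero residuals, with $|t_j|<R$, and with each $z_j$ interior to its region. If $F$ is the family of its patterns, then $\mu(S_\epsilon(\Omega))\gtrsim\epsilon^{\dim E_F}$.*

*(iii) If $m\ge2q(\Omega)$ and $R$ is large enough, then $\mu(S_\epsilon(\Omega))\asymp\epsilon^{q(\Omega)}$.*

The proof is in Appendix A. To evaluate the exponent, we need to know which patterns occur near the decoy.

### 4.2 Activation patterns near the decoy

**Assumptions.** Let $L\ge2$ and $0<\tau\le1$.

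**B1. (Bounded weights)** $\|W_1\|\le L\sqrt{n/d}$, and $\|W_\ell\|\le L$ for $\ell\ge2$.

**B2. (Few small preactivations)** At most $\tau n/2$ coordinates of $p$ satisfy $|p_i|<\tau/(L\sqrt d)$.

**B3. (Restricted isometry)** If $\#I\le\tau n$ and $\lambda\in\mathbb R^{Mn}$ has at most $2\tau n$ nonzero entries, then
$$L^{-1}\|\lambda\|\le\|\Pi A(\sigma^I)^T\lambda\|\le L\|\lambda\|.$$

**B4. (The target differs from the decoy)** In every layer $\ell$, each of the two sets
$$Y_\ell^\pm=\{i\text{ in layer }\ell:\ p_i\ge d^{-1/2},\ \sigma_i^*=\pm1\}$$
has at least $n/L$ elements.

Assumption B4 is needed only for the lower bound. In this section we put
$$H=ML^M,\qquad c_0=\frac1{10LH},\qquad\text{and assume}\qquad0<\xi\le c_0\tau^{3/2}.$$
The next lemma says that the distance needed to switch exactly the neurons in $I$, and no others, is comparable to $\|p_I\|$.

**Lemma 1.** *Assume B1–B3, and let $h=c_0\xi\sqrt{d/n}$.*

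*(a) If a point of $\mathcal B_\xi(z_0)$ has pattern $\sigma^I$, then $\|p_I\|\le2L\xi$.*

*(b) If $\|p_I\|\le c_0\xi$, then there is a $z$ such that both points $z\pm hx^*$ lie in $\mathcal B_\xi(z_0)$ and in the interior of $\mathcal R_{\sigma^I}$.*

The proof is in Appendix B.1.

### 4.3 Exact forgeries

Suppose that no single neuron separates the target from the decoy by a large margin:
$$|p_i|\le\frac{c_0\xi}{\sqrt{2M}}\qquad\text{whenever }\sigma^*_i\ne\sigma_i(z_0).\tag{4.1}$$
The right side does not depend on $d$, whereas a typical preactivation has size $d^{-1/2}$. Some condition of this kind is necessary. A ReLU neuron that is off throughout $\Omega$ gets zero gradient from every permitted sample.

**Theorem 2.** *Assume B1–B3 and (4.1). There are points $z_1,\dots,z_K\in\mathcal B_\xi(z_0)$, each interior to its region, and nonzero numbers $\gamma_j$ such that*
$$\nabla N(x^*)=\sum_{j=1}^K\gamma_j\nabla N(z_j),\qquad K\le C\nu^M,\qquad\sum_j|\gamma_j|\le C\nu^{M+1/2},$$
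*where $C$ depends only on $M$ and $L$.*

*Proof sketch.* In each layer, divide the neurons on which the target and decoy disagree into $O(\nu)$ blocks. By Lemma 1(b), we can switch one block in every layer simultaneously. Multilinearity expresses $J_{\sigma^*}$ through the resulting $O(\nu^M)$ patterns, and (2.1) finishes the construction. The full proof is in Appendix B.2.

### 4.4 A matching lower bound

The construction matches the target along every path of the network. There are $n^M$ paths but only $O(Mn^2)$ gradient coordinates, so a forger might hope to do much better. The next lemma rules this out for generic weights.

The $W_1$-block of $J_\sigma u$ is $b(\sigma)u^T$, where
$$b(\sigma)=D_1W_2^TD_2\cdots W_M^TD_Mv.$$

**Lemma 2.** *Fix $v$ with no zero entry. For Lebesgue almost every $(W_2,\dots,W_M)$, the following holds for every list of patterns $\sigma_0,\dots,\sigma_\kappa$. There are sets $X_1,\dots,X_M$, each of size at most $\kappa+1$, such that*
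$$\sum_{j=0}^\kappa\beta_jb(\sigma_j)=0\quad\Longrightarrow\quad\sum_{j=0}^\kappa\beta_j\prod_{\ell=1}^M\delta_{\ell i_\ell}(\sigma_j)=0\quad\text{for all }i_1\notin X_1,\dots,i_M\notin X_M.$$

The proof is in Appendix B.3. We call weights with this property *generic*.

**Theorem 3.** *Assume B1–B4 and that the weights are generic. Let $F$ be any family of patterns of points in $\mathcal B_\xi(z_0)$ with $g^*\in E_F$. Then*
$$\#F\ge\kappa_0\quad\text{and}\quad\dim E_F\ge d\kappa_0,\qquad\text{where}\quad\kappa_0=\min\Big\{\Big(\frac{\nu}{8L^3}\Big)^M,\ \frac n{2L}-1\Big\}.$$

*Proof sketch.* In every layer, choose one random neuron from $Y_\ell^+\setminus X_\ell$ and one from $Y_\ell^-\setminus X_\ell$. By Lemma 2, a single forged point must switch a chosen neuron in all $M$ layers. By Lemma 1(a), a given point does so with probability $O(\nu^{-M})$. The full proof is in Appendix B.4.

## 5 Forging analysis for random and perturbed weights

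Let the matrices $G_\ell$ have independent standard Gaussian entries, and let
$$W_1=\overline W_1+d^{-1/2}G_1,\qquad W_\ell=\overline W_\ell+n^{-1/2}G_\ell\quad(\ell\ge2),\tag{5.1}$$
where the $\overline W_\ell$ are fixed and $\|\overline W_\ell\|\le L_0$. Fix $v$ with no zero entry, and fix unit vectors $x^*,z_0$ with $|\langle x^*,z_0\rangle|\le1/2$. From now on, $c$ and $C$ denote positive constants depending only on $M$ and $L_0$.

Rescaling a layer by a positive number preserves the patterns and rescales blocks of $\nabla N$. It therefore changes neither $K$ nor $q$. Thus (5.1) covers the usual Gaussian initializations. It also covers any trained matrices of norm at most one with $\varsigma n^{-1/2}G_\ell$ added, by taking $L_0=\varsigma^{-1}\sqrt{n/d}$.

**Proposition 2.** *There are constants $L$ and $c_*$, depending only on $M$ and $L_0$, with the following property. If $n\ge d\ge C$, then B1–B4 hold with $\tau=c_*d/(n\log(en/d))$, with probability at least $1-C\exp(-cd/\log(en/d))$. If all $\overline W_\ell=0$, then also $\|p\|_\infty\le C\sqrt{(\log n)/d}$ outside a further event of probability $1/n$.*

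The proof is in Appendix C. We can now state the main result.

**Theorem 4.** *Let $n\ge d\ge C$. With probability at least $1-C\exp(-cd/\log(en/d))$, the following hold for every $0<\xi\le c(d/n)^2$, with $\Omega=\mathcal B_\xi(z_0)$.*

*(i) $K(\Omega)\ge c\min\{\nu^M,n\}$ and $q(\Omega)\ge cd\min\{\nu^M,n\}$.*

*(ii) If (4.1) holds, then $K(\Omega)\le C\nu^M$ and $q(\Omega)\le Cd\nu^M$.*

*If all $\overline W_\ell=0$, then (4.1) holds for all $\xi\ge C\sqrt{(\log n)/d}$ outside a further event of probability $1/n$.*

*Proof.* Work on the event of Proposition 2, and note that $c_0\tau^{3/2}\ge c(d/n)^2$. The weights have a density, so they are almost surely generic. Theorem 3 gives (i). Applied to $F=\emptyset$, it also shows that $g^*\ne0$.

The patterns in Theorem 2 form an admissible family, and each $J_\sigma$ has rank at most $d$. This gives (ii). The last claim follows from the bound on $\|p\|_\infty$. ∎

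### 5.1 Volume and probability bounds

**Corollary 1.** *In the setting of Theorem 4(ii), let $m\ge C\nu^M$ and $R\ge\sup_\Omega|N|+C\nu^{2M+1/2}|s^*|$. There are $c',C'>0$ independent of $\epsilon$ such that, for all small $\epsilon$,*
$$c'\epsilon^{Cd\nu^M}\le\mu(S_\epsilon(\Omega))\le C'\epsilon^{cd\min\{\nu^M,n\}}.$$
*Bounds of the same form hold for the probability that $m$ independent samples from a continuous positive density fall in $S_\epsilon(\Omega)$.*

*Proof.* The upper bound follows from Theorems 1(i) and 4(i). For the lower bound, fill the $m$ places by repeating each point of Theorem 2 some $m_j\ge m/(2K)$ times. Choose its label so that its residual is $ms^*\gamma_j/m_j$. This is an exact forgery with nonzero residuals of size at most $2K|\gamma_js^*|$, so Theorem 1(ii) applies. Finally, the density is bounded above and away from zero on the closure of $\Omega\times[-R,R]$. ∎

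**Remark 1 (Limits of the rank bounds).** Fix $M$, $n/d$ and $\xi$, and let $m\ge d$. Then $\min\{md,P\}\ge d^2$, yet no volume bound with exponent larger than $Cd\nu^M$ can hold. This applies to every input domain containing $\Omega$. The favorable batch scaling in [6] therefore does not extend to these networks. The conditional theorems of [6, 7] are not contradicted: at our forgeries the mixed derivative has range in $E_F$, so its rank is at most $Cd\nu^M$.

**Remark 2 (The margin condition for trained weights).** Under B1, every preactivation is $H\sqrt{n/d}$-Lipschitz. Suppose $x^*$ and $z_0$ are uniform on the sphere, independently of each other and of the weights. Concentration on the sphere [13] and a union bound give $\|p(x^*)-p(z_0)\|_\infty\le C\sqrt{n\log n}/d$ with probability at least $1-1/n$. Hence (4.1) holds for $\xi\ge C\sqrt{n\log n}/d$, whatever the matrices $\overline W_\ell$ are.

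**Remark 3 (What the forger needs).** Each pair of forged points is found by solving one convex feasibility problem. The forger also needs $K$ free places in the batch. These may come from copies of the target, from samples with zero gradient, or from a variable batch size with a fixed normalization. We make no claim for a batch of fixed size whose samples are distinct and all have nonzero gradients.

**Remark 4 (Detectability).** Each forged input is close to the decoy, but the tuple is not statistically typical. Its points are clustered and its residuals are amplified. Its span also contains $x^*$, which the first-layer gradient forces in every exact forgery. Our results limit what volume bounds can achieve, and they do not give an undetectable attack.

## 6 Conclusions and Future Work

We determined the forging number and forging exponent near a decoy, up to constant factors, for Gaussian ReLU and leaky ReLU networks of any fixed depth. Width enters through the ratio $n/d$, and depth enters as a power. Scaling the width and input dimension together adds quadratically many parameters while the forging number stays bounded.

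Our lower bound concerns a single decoy. The sharp dependence on $n/d$ remains open when the forger may use every input far from the target. It would also be useful to control the constants $c',C'$ in Corollary 1, so that the estimates apply at a prescribed numerical tolerance.

## Appendix A. Proof of Theorem 1

**(i)** The boundary of a convex set is null, so almost every point of $\Omega$ has its pattern in $\Sigma(\Omega)$. Replace each label by the residual $s_j=N(z_j)-t_j$. This preserves measure, and the residuals stay bounded. With $\sigma_j=\sigma(z_j)$, the forging condition becomes
$$\Big\|\sum_jJ_{\sigma_j}(s_jz_j)-mg^*\Big\|\le B\epsilon.$$

Let $\Delta>0$ be the least distance from $mg^*$ to the finitely many spaces $E_F$ with $F\subset\Sigma(\Omega)$ not admissible. Choose $\eta>0$ so that the terms with $|s_j|<\eta$ always contribute at most $\Delta/3$ in total. Put $Q=\{j:|s_j|\ge\eta\}$. If $B\epsilon\le\Delta/3$, the family $\{\sigma_j:j\in Q\}$ must be admissible. This settles the case $q(\Omega)=\infty$.

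Otherwise, the linear map $(u_j)_{j\in Q}\mapsto\sum_{j\in Q}J_{\sigma_j}u_j$ has rank at least $q(\Omega)$. Fix the patterns, the residuals and the inputs outside $Q$. The vector $(s_jz_j)_{j\in Q}$ lies in a fixed bounded set and is mapped into a ball of radius $B\epsilon$. Such vectors have measure $O(\epsilon^{q(\Omega)})$, uniformly in the center of the ball. Returning to the $z_j$ multiplies the measure by at most $\eta^{-d\#Q}$. Now integrate over the fixed variables, and sum over the finitely many choices of $Q$ and of patterns.

**(ii)** Near the given tuple, $(u_j,s_j)=(s_jz_j,s_j)$ are smooth coordinates, and the patterns are constant. In these coordinates the gradient sum is the linear map $\sum_jJ_{\sigma_j}u_j$, of rank $\dim E_F$. Thus $S_\epsilon(\Omega)$ locally contains a neighborhood, of radius proportional to $\epsilon$, of an affine subspace of codimension $\dim E_F$.

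**(iii)** Choose an admissible $F$ with $\dim E_F=q(\Omega)$. After removing redundant patterns, $\#F\le q(\Omega)$. Write $g^*=\sum_{\sigma\in F}J_\sigma u_\sigma$. As in (2.1), each term is a combination, with nonzero coefficients, of the gradients at two interior points of $\mathcal R_\sigma\cap\Omega$. Repeat points to fill the $m$ places and rescale the residuals accordingly. For large $R$, parts (i) and (ii) give the claim. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 1

By B1, $\|A(\sigma)\|\le H\sqrt{n/d}$ for every $\sigma$, and $p(\cdot)$ is $H\sqrt{n/d}$-Lipschitz. By B2 and the bound on $\xi$,
$$\|p_I\|\le H\xi\sqrt{n/d}\quad\Longrightarrow\quad\#I\le\frac{\tau n}2+\frac{L^2d}{\tau^2}\|p_I\|^2\le\tau n.\tag{B.1}$$

**(a)** If a point $z'$ has pattern $\sigma^{I'}$, then $|p_i|\le|p_i(z')-p_i|$ for $i\in I'$. By (B.1), every pattern $\sigma^{I'}$ occurring in $\mathcal B_\xi(z_0)$ therefore has $\#I'\le\tau n$.

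Let $z\in\mathcal B_\xi(z_0)$ have pattern $\sigma^I$. Write $z$ as a positive multiple of $z_0+u$, with $u\perp z_0$ and $\|u\|\le2\xi$. Every point $z_0+tu$, $0\le t\le1$, is a positive multiple of a point in the ball, so B3 applies to its pattern. The map $t\mapsto p(z_0+tu)$ is continuous and piecewise linear. For a unit vector $\lambda$ supported on $I$,
$$\langle\lambda,p(z_0+u)-p\rangle=\int_0^1\big\langle\Pi A(\sigma(z_0+tu))^T\lambda,\,u\big\rangle\,dt\le2L\xi.$$
Hence $\|p_I\|\le\|(p(z_0+u)-p)_I\|\le2L\xi$.

**(b)** Write $\sigma=\sigma^I$ and $A=A(\sigma)$. By (B.1), B3 applies to $A$.

*Step 1: an inequality for all $\lambda$.* Put $\Phi(\lambda)=\sum_i|p_i||\lambda_i|$. We claim that
$$\frac\xi{2L}\|\lambda\|\le\frac\xi2\|A^T\lambda\|+\Phi(\lambda)\qquad\text{for all }\lambda\in\mathbb R^{Mn}.\tag{B.2}$$
Let $Q$ be the exceptional set in B2. Then $r:=\|\lambda_{Q^c}\|_1\le L\sqrt d\,\Phi(\lambda)/\tau$.

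Write $\lambda=\lambda'+\lambda''$, where $\lambda'$ keeps the coordinates in $Q$ and those exceeding $r/(\tau n)$ in absolute value. Then $\lambda'$ has at most $3\tau n/2$ nonzero entries, and
$$\|\lambda''\|\le\frac r{\sqrt{\tau n}}\le L\tau^{-3/2}\sqrt{d/n}\;\Phi(\lambda).$$
By B3, $\|\lambda'\|\le L\|A^T\lambda\|+LH\sqrt{n/d}\,\|\lambda''\|$. Therefore
$$\|\lambda\|\le L\|A^T\lambda\|+2L^2H\tau^{-3/2}\Phi(\lambda).$$
Multiplying by $\xi/(2L)$ and using $\xi\le c_0\tau^{3/2}$ proves (B.2).

*Step 2: the decoy almost has pattern $\sigma$.* Let $D_\ell$ and $D_\ell^0$ be the gates of $\sigma$ and $\sigma(z_0)$. The layer blocks of $\Delta=Az_0-p$ satisfy $\Delta^{(1)}=0$ and
$$\Delta^{(\ell+1)}=W_{\ell+1}\big(D_\ell\Delta^{(\ell)}+(D_\ell-D_\ell^0)p^{(\ell)}\big).$$
Thus $\|\Delta^{(\ell+1)}\|\le L(\|\Delta^{(\ell)}\|+\|p_I\|)$. Since $L\ge2$, this gives $\|\Delta\|\le H\|p_I\|$.

Also $\big\||p|-\sigma\odot p\big\|=2\|p_I\|$. Consequently, the vector $e=|p|-\sigma\odot Az_0+h|Ax^*|$ satisfies
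$$\|e\|\le(H+2)c_0\xi+Hc_0\xi\le\frac{3\xi}{10L}.$$

*Step 3: duality.* Let $\lambda$ range over the probability simplex. The minimax theorem and (B.2) give
$$\max_{\|u\|\le\xi/2}\ \min_\lambda\ \langle\lambda,\sigma\odot Au+|p|-e\rangle=\min_\lambda\Big(\frac\xi2\|A^T(\sigma\odot\lambda)\|+\Phi(\lambda)-\langle\lambda,e\rangle\Big)\ge\frac\xi{5L}\min_\lambda\|\lambda\|>0.$$
For a maximizing $u$, the point $z=z_0+u$ satisfies $\sigma\odot Az>h|Ax^*|$. Both points $z\pm hx^*$ are therefore interior to $\mathcal R_\sigma$. Their distance from $z_0$ is at most $\xi/2+h<\xi$. ∎

### B.2 Proof of Theorem 2

Put $\theta=c_0\xi/\sqrt{2M}$. In layer $\ell$, go through the neurons on which $\sigma^*$ and $\sigma(z_0)$ disagree. Close a block as soon as its sum of $p_i^2$ reaches $\theta^2$. By (4.1), every block has sum at most $2\theta^2$.

Since $\|p\|^2\le H^2n/d$, the number of blocks is at most
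$$k=1+\lceil2MH^2\nu/c_0^2\rceil.$$
Add empty blocks to obtain $I_{\ell,1},\dots,I_{\ell,k}$, and put $I_{\ell,0}=\emptyset$. Let $D_\ell^j$ be the decoy's gate matrix with the neurons in $I_{\ell,j}$ switched. The target's gate matrix is
$$D_\ell^0+\sum_{j=1}^k(D_\ell^j-D_\ell^0)=\sum_{j=0}^k\omega_jD_\ell^j,\qquad\omega_0=1-k,\quad\omega_1=\dots=\omega_k=1.$$

For $\mathbf j\in\{0,\dots,k\}^M$, let $I(\mathbf j)=\bigcup_\ell I_{\ell,j_\ell}$. Linearity in each gate matrix yields
$$\nabla N(x^*)=\sum_{\mathbf j}\omega_{j_1}\cdots\omega_{j_M}\,J_{\sigma^{I(\mathbf j)}}x^*.$$
Each of these sets satisfies $\|p_{I(\mathbf j)}\|^2\le2M\theta^2=c_0^2\xi^2$. Lemma 1(b) and (2.1) express each term through two points of $\mathcal B_\xi(z_0)$.

This uses $2(k+1)^M$ points. Their coefficients are nonzero and have total absolute value $(2k-1)^M/h$. Since $k\le C\nu$ and $1/h=\sqrt\nu/c_0$, the theorem follows. ∎

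### B.3 Proof of Lemma 2

There are countably many lists of patterns, so it suffices to treat one. We may give $W_2,\dots,W_M$ independent standard Gaussian entries, since this law has the same null sets as Lebesgue measure.

Let $\pi_{\ell i}=(\delta_{\ell i}(\sigma_j))_{j=0}^\kappa\in\mathbb R^{\kappa+1}$. Define
$$r_{Mi}=v_i\pi_{Mi},\qquad r_{\ell i}=\pi_{\ell i}\odot\sum_k(W_{\ell+1})_{ki}\,r_{\ell+1,k},\qquad V_\ell=\operatorname{span}\{r_{\ell1},\dots,r_{\ell n}\}.$$
Then $r_{1i}$ lists the $i$-th coordinates of the vectors $b(\sigma_j)$. The relation $\sum_j\beta_jb(\sigma_j)=0$ says exactly that $\beta\perp V_1$.

Take $X_M=\emptyset$. For $\ell<M$, put
$$X_\ell=\big\{i:\ \pi_{\ell i}\odot V_{\ell+1}\not\subset\operatorname{span}\{r_{\ell i'}:i'<i\}\big\}.$$
Condition on $W_{\ell+2},\dots,W_M$ and on the first $i-1$ columns of $W_{\ell+1}$. This determines whether $i\in X_\ell$, and the sum defining $r_{\ell i}$ is a nondegenerate Gaussian vector in $V_{\ell+1}$.

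If $i\in X_\ell$, then $r_{\ell i}$ lies in the span of its predecessors only when this Gaussian vector falls in a proper subspace of $V_{\ell+1}$. That has probability zero. Almost surely, then, every index in $X_\ell$ raises the dimension of the span, so $\#X_\ell\le\kappa+1$.

For $i\notin X_\ell$ we have $\pi_{\ell i}\odot V_{\ell+1}\subset V_\ell$. Also $\pi_{Mi}\in V_M$ for every $i$, because $v_i\ne0$. Hence $\pi_{1i_1}\odot\dots\odot\pi_{Mi_M}\in V_1$ whenever all $i_\ell\notin X_\ell$. This vector is therefore orthogonal to $\beta$. ∎

### B.4 Proof of Theorem 3

Let $\kappa$ be the dimension of $V=\operatorname{span}\{b(\sigma):\sigma\in F\}$, and choose a basis $b(\sigma_1),\dots,b(\sigma_\kappa)$ with $\sigma_j\in F$. The $W_1$-blocks of $E_F$ are exactly the $n\times d$ matrices with columns in $V$. Thus $\#F\ge\kappa$ and $\dim E_F\ge d\kappa$. It remains to show that $\kappa\ge\kappa_0$, so we may assume $\kappa+1\le n/(2L)$.

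The $W_1$-block of $g^*$ is $s^*b(\sigma^*)x^{*T}$. Hence $b(\sigma^*)=\sum_{j=1}^\kappa\beta_jb(\sigma_j)$ for some $\beta_j$. Apply Lemma 2 to the list $\sigma^*,\sigma_1,\dots,\sigma_\kappa$. By B4, each set $Y_\ell^\pm\setminus X_\ell$ has at least $n/(2L)$ elements.

Choose $i_\ell^\pm$ independently and uniformly from these sets, and define
$$\psi(\sigma)=\prod_{\ell=1}^M\big(\delta_{\ell i_\ell^+}(\sigma)-\delta_{\ell i_\ell^-}(\sigma)\big).$$
Expanding the product and applying Lemma 2 to each term gives
$$\sum_{j=1}^\kappa\beta_j\psi(\sigma_j)=\psi(\sigma^*)=(1-a)^M\ne0.$$
So for every choice of the indices, some $\psi(\sigma_j)$ is nonzero.

Fix $j$ and write $\sigma_j=\sigma^I$. All chosen neurons are active at the decoy. Thus $\psi(\sigma_j)\ne0$ requires $I$ to contain $i_\ell^+$ or $i_\ell^-$ in every layer. By Lemma 1(a),
$$\#\big(I\cap(Y_\ell^+\cup Y_\ell^-)\big)\le d\|p_I\|^2\le4L^2\xi^2d.$$
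The requirement is met with probability at most $8L^3/\nu$ in each layer, independently across layers. A union bound gives $1\le\kappa(8L^3/\nu)^M$. ∎

## Appendix C. Applicability of Assumptions B1–B4

We prove Proposition 2. Besides the standard Chernoff, Hoeffding and net estimates [13], we use two Gaussian facts. First, a standard Gaussian $k\times k'$ matrix has norm at most $\sqrt k+\sqrt{k'}+t$ with probability at least $1-e^{-t^2/2}$ [4]. Second, if a Gaussian vector $X$, with any mean, has at least $k$ covariance eigenvalues greater than or equal to $s^2$, then
$$\mathbb P\big(\|X\|<ts\sqrt k\big)\le(2t)^k.\tag{C.1}$$
To see this, project onto $k$ such eigenvectors. The density is at most $(2\pi s^2)^{-k/2}$, and a ball of radius $r$ has volume at most $(2\pi e/k)^{k/2}r^k$.

Each assumption becomes weaker as $L$ increases, so we may take the largest of the values found below.

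**B1.** With probability at least $1-Me^{-n/2}$, all $\|G_\ell\|\le3\sqrt n$. This gives B1 with constant $L_1=L_0+3$.

**B4.** Consider the two-column matrices
$$U_0=[z_0,\ x^*],\qquad Z_\ell=\sqrt d\,\big[p^{(\ell)}(z_0),\ p^{(\ell)}(x^*)\big],\qquad U_\ell=n^{-1/2}\rho(Z_\ell).$$
We show inductively that both singular values of $U_\ell$ lie in $[c,C]$. This holds for $U_0$.

Given the earlier layers, the rows of $Z_\ell$ are independent Gaussian vectors with covariance $U_{\ell-1}^TU_{\ell-1}$. Their means have total squared norm at most $nL_0^2\|U_{\ell-1}\|_F^2$. At least half of the rows thus have means of norm at most $C$. Each such row falls in each of the boxes
$$[1,2]\times[1,2]\qquad\text{and}\qquad[1,2]\times[-2,-1]$$
with probability at least $c$. By Hoeffding's inequality, each box receives at least $c_1n$ rows, for a constant $c_1>0$, except with probability $2e^{-cn}$. This is B4 in layer $\ell$.

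After applying $\rho$, one row from each box forms a $2\times2$ matrix with determinant of modulus at least $1$ and norm at most $4$. Its smallest singular value is at least $1/4$. There are at least $c_1n$ disjoint such pairs, so the smallest singular value of $U_\ell$ is at least $\sqrt{c_1}/4$. When $\|G_\ell\|\le3\sqrt n$, we also have $\|U_\ell\|_F\le L_1\|U_{\ell-1}\|_F$. This closes the induction. Below, $c_1$ denotes the smallest of its values over the layers.

**B2.** Under the same conditioning, the coordinates of $\sqrt d\,p^{(\ell)}$ are independent Gaussians with variance in $[c,C]$. For a large constant $L$, each lies in $(-\tau/L,\tau/L)$ with probability at most $\tau/(4M)$. By Chernoff's bound, at most $\tau n/(2M)$ of them do so, except with probability $e^{-\tau n/(12M)}$.

If all $\overline W_\ell=0$, these Gaussians are centered. A union bound then gives the stated estimate for $\|p\|_\infty$.

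**B3.** Condition only on $p$, and suppose it has at least $c_1n$ positive entries in each layer. Take $\tau\le c_1/2$. Let $\Pi_\ell$ project onto $\rho(p^{(\ell)})^\perp$, and put $\Pi_0=\Pi$. The forward pass reveals only the matrices $G_{\ell+1}(\mathrm{Id}-\Pi_\ell)$. Given $p$, the matrices $G_{\ell+1}\Pi_\ell$ are therefore independent, each distributed as a standard Gaussian matrix times $\Pi_\ell$.

Fix $I$ with $\#I\le\tau n$ and a unit vector $\lambda$. Using the gates of $\sigma^I$, define
$$y_M=\lambda^{(M)},\qquad y_\ell=\lambda^{(\ell)}+D_\ell W_{\ell+1}^Ty_{\ell+1}\quad(1\le\ell<M),\qquad y_0=\Pi W_1^Ty_1.$$
Then $y_0=\Pi A(\sigma^I)^T\lambda$.

For $1\le\ell<M$, condition also on $G_{\ell+2},\dots,G_M$. The vector $y_\ell$ is then Gaussian with covariance $n^{-1}\|y_{\ell+1}\|^2D_\ell\Pi_\ell D_\ell$. The matrix $D_\ell\Pi_\ell D_\ell$ differs from $D_\ell^2$ by rank at most one. It therefore has at least $c_1n/2-1\ge c_1n/4$ eigenvalues greater than or equal to $1$.

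Similarly, given $G_2,\dots,G_M$, the vector $y_0$ has covariance $d^{-1}\|y_1\|^2\Pi$ and mean $\Pi\overline W_1^Ty_1$. By (C.1) and Gaussian concentration, outside an event of probability $(M+1)e^{-d}$,
$$\|y_\ell\|\ge c\|y_{\ell+1}\|\quad(0\le\ell<M),\qquad\|y_0\|\le L_1\|y_1\|.$$
When B1 holds with constant $L_1$, the recursion gives $\|y_1\|\le ML_1^M$ and
$$1=\|\lambda\|\le M(1+L_1)\max_{\ell\ge1}\|y_\ell\|.$$
Combining these estimates,
$$c_2\le\|\Pi A(\sigma^I)^T\lambda\|\le C_2,\tag{C.2}$$
where $c_2$ and $C_2$ do not depend on $\tau$.

For every support of size at most $2\tau n$, take a $c_2/(4C_2)$-net of the unit vectors supported there. The number of choices of $I$, support and net point is at most $(C/\tau)^{3\tau n}$. For $\tau=c_*d/(n\log(en/d))$ with $c_*$ small, this is at most $e^{d/2}$.

Hence, on the event for B1 and outside an event of probability $(M+1)e^{-d/2}$, (C.2) holds for all these choices. On each coordinate subspace, the net bound shows that $\Pi A(\sigma^I)^T$ has norm at most $2C_2$. Its smallest singular value there is then at least $c_2-2C_2\cdot c_2/(4C_2)=c_2/2$. This proves B3. Adding the failure probabilities completes the proof. ∎
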